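\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fY}{\mathfrak{Y}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\LARGE Necessary and Sufficient Conditions for Koopman Bilinear\\ Embeddings of Control-Affine Systems with a Compact Attractor}
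\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-dimensional Koopman bilinear embedding linearizes all vector fields of a control-affine system at once. We characterize its existence for smooth systems on a connected manifold, assuming that the generated Lie algebra contains a forward complete vector field with a compact attractor. First, we show that the embedding exists if and only if this Lie algebra is finite-dimensional and each of its elements separately admits a Koopman linear embedding. Only finitely many elements need to be tested. Next, we replace the nilpotent ideal in the sufficient condition of Katayama and Susuki by a weaker condition on root vectors, which is also necessary when their distinguished vector field is complete. Finally, we find all input vector fields for which the Stuart--Landau oscillator has a bilinear embedding, and we show that the attractor assumption cannot be dropped.
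\end{abstract}

\begin{IEEEkeywords}
Koopman Operator, Bilinearization, Lie Algebra, Attractor
\end{IEEEkeywords}

\section{Introduction}

Koopman operator methods study a nonlinear system through the linear evolution of its observables \cite{mauroy}. For a control-affine system
\begin{equation}
\label{eq:sys}
\dot x=X_0(x)+\sum_{j=1}^m u_jX_j(x),\qquad x\in M,
\end{equation}
they lead to bilinear models
\begin{equation}
\label{eq:bil}
\dot z=A_0z+\sum_{j=1}^m u_jA_jz
\end{equation}
in a lifted state $z=\Psi(x)$. This paper asks when \eqref{eq:bil} holds exactly for a finite-dimensional embedding $\Psi$.

For a single vector field, obstructions are given in \cite{liu}. Kvalheim and Arathoon \cite{KA} solved the embedding problem for flows on connected spaces that are compact or contain a compact attractor. With inputs, embeddings into linear systems are treated in \cite{deka,shang}, and bilinear embeddings are described through invariant spaces of observables in \cite{lo,goswami}. A sufficient condition for a bilinearizing diffeomorphism around a common, stable, nonresonant equilibrium is given in \cite{KMS}.

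The closest work is that of Katayama and Susuki \cite{KS}. They proved that the Lie algebra $\fY$ generated by $X_0,\ldots,X_m$ must be finite-dimensional. They also proved that this suffices if some element of a nilpotent ideal of $\fY$ has a linear embedding of finite algebraic multiplicity, and they left more general Lie algebras open. The gap between the two conditions is wide: the sufficient one fails even for $\dot x=-x+u$ (Remark~\ref{rem:comparison}).

We close this gap when $M$ is connected and some element of $\fY$, such as the drift, is forward complete and has a compact attractor. This is the counterpart for control systems of the class treated in \cite{KA}. Our contributions are as follows.
\begin{enumerate}
\item In this class, a bilinear embedding exists if and only if $\dim\fY<\infty$ and every element of $\fY$ has a linear embedding of its own (Theorem~\ref{thm:main}). It is enough to test finitely many elements (Theorem~\ref{thm:test}).
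\item Under finite algebraic multiplicity, the nilpotent ideal can be replaced by a weaker condition, which is necessary if the distinguished vector field is complete (Theorem~\ref{thm:root}).
\item If $Z\in\fY$ has a globally asymptotically stable hyperbolic equilibrium, the criterion is explicit (Corollary~\ref{cor:equilibrium}). In this case we also determine the abstract pairs $(\fY,Z)$ that guarantee an embedding (Proposition~\ref{prop:optimal}).
\end{enumerate}
These results do not assume accessibility, nonresonance, analyticity, or completeness of the control vector fields.

Section~\ref{sec:pre} fixes the terminology, Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:pre}

\subsection{Koopman embeddings}

Throughout, $M$ is a connected manifold without boundary, of dimension $n\geq1$. Maps and vector fields are $C^\infty$, and observables are complex-valued. We write $L_Y$ for the Lie derivative, so that $L_{[X,Y]}=L_XL_Y-L_YL_X$.

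\begin{definition}
A \emph{Koopman linear embedding} of a vector field $Y$ is a pair $(\Psi,A)$, where $\Psi:M\to\CC^N$ is an embedding with linearly independent components and $L_Y\Psi=A\Psi$. If one exists, $Y$ is \emph{embeddable}. It is \emph{embeddable near} a set $K$ if its restriction to some open neighborhood of $K$ is embeddable.
\end{definition}

For a fixed vector field $Z$, put $\cR_\lambda:=\bigcup_{p}\operatorname{Ker}(L_Z-\lambda)^p$. Then $\cR_\lambda\cR_\mu\subseteq\cR_{\lambda+\mu}$. Following \cite{KS}, an embedding $(\Psi,A)$ of $Z$ has \emph{finite algebraic multiplicity} if $\dim\cR_\lambda<\infty$ for all $\lambda\in\sigma(A)$.

By adjoining conjugates and changing the basis, we always arrange that each component of an embedding of $Z$ lies in some $\cR_\lambda$ and that the span of the components is closed under conjugation. We write $\Psi=(\Psi^c,\Psi^s,\Psi^u)$ according to whether $\re\lambda$ is zero, negative, or positive.

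\subsection{Vector fields with a compact attractor}

\begin{definition}
\label{def:attracting}
A vector field $Z$ is \emph{attracting} if it is forward complete and there is a nonempty compact set $K_0$ to which all trajectories starting in some neighborhood of $K_0$ converge. Its semiflow is denoted by $\Phi^t$.
\end{definition}

For example, a forward complete vector field with an asymptotically stable equilibrium or limit cycle is attracting. So is every vector field on a compact manifold. For flows, the next proposition is essentially contained in \cite[Theorem~4 and Corollary~6]{KA}. Appendix~\ref{app:attractor} proves the form needed here.

\begin{proposition}
\label{prop:attractor}
Let $Z$ be attracting, with a Koopman linear embedding $(\Psi,A)$. Then $\Psi=(\Psi^c,\Psi^s)$, and the components of $\Psi^c$ are eigenfunctions. The set $K:=\{\Psi^s=0\}$ is a compact connected submanifold with $T_xK=\operatorname{Ker}d\Psi^s(x)$. There is a smooth retraction $\pi:M\to K$ with $\Psi\circ\pi=(\Psi^c,0)$. For small $\delta>0$, the sets $\{|\Psi^s|\leq\delta\}$ form a basis of compact neighborhoods of $K$.
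\end{proposition}

We call $K$ the \emph{attractor}. All trajectories of $Z$ converge to it.

\subsection{Lie algebras and weights}
\label{subsec:weights}

Let a Lie algebra $\fa$ act on a complex vector space. A vector is \emph{$\fa$-finite} if it lies in a finite-dimensional $\fa$-invariant subspace. For $\fa=\R Y$ we say \emph{$Y$-finite}. If $\fa$ consists of real vector fields, the $\fa$-finite observables form an algebra closed under conjugation.

Let $\fY$ be a finite-dimensional real Lie algebra of vector fields with $[Z,\fY]\subseteq\fY$. The \emph{root space} $\fY^\mu\subseteq\fY\otimes\CC$ is the generalized eigenspace of $\ad_Z=[Z,\cdot\,]$ for $\mu\in\CC$. The identity
\[
(L_Z-\lambda-\mu)^pL_Y=\sum_{j=0}^p\tbinom pj L_{(\ad_Z-\mu)^jY}(L_Z-\lambda)^{p-j}
\]
gives
\begin{equation}
\label{eq:shift}
L_Y\cR_\lambda\subseteq\cR_{\lambda+\mu},\qquad Y\in\fY^\mu.
\end{equation}
The real vector fields of \emph{weight} $w\in\R$ form the space
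\[
\fY_w:=\fY\cap\textstyle\bigoplus_{\re\mu=-w}\fY^\mu .
\]
We have $\fY=\bigoplus_w\fY_w$ and $[\fY_v,\fY_w]\subseteq\fY_{v+w}$.

Fix a Levi decomposition $\fY_0=(\fs_{\rm c}\oplus\fs_{\rm n})\ltimes\fr$. Here $\fr$ is the solvable radical, and $\fs_{\rm c}$ and $\fs_{\rm n}$ are the sums of the compact and the noncompact simple factors. By refining the derived series of $\fr$, fix a basis $Y_1,\ldots,Y_d$ of $\fr$ such that
\begin{equation}
\label{eq:flag}
[Y_{i+1},\fr_i]\subseteq\fr_i,\qquad \fr_i:=\operatorname{span}_\R\{Y_1,\ldots,Y_i\}.
\end{equation}

\section{Main results: Characterization of Koopman bilinear embeddings}
\label{sec:main}

\subsection{Problem statement}

From now on, $\fY:=\operatorname{Lie}(X_0,\ldots,X_m)$.

\begin{definition}
A \emph{Koopman bilinear embedding} of \eqref{eq:sys} is an embedding $\Psi:M\to\CC^N$ with linearly independent components such that $L_{X_j}\Psi=A_j\Psi$ for some matrices $A_0,\ldots,A_m$.
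\end{definition}

Such a map exists if and only if some embedding of $M$ has $\fY$-finite components; see \cite[Proposition~2]{KS}. Together with \cite[Theorem~1]{KS}, this gives two necessary conditions:
\begin{enumerate}
\item[(I)] $\fY$ is finite-dimensional.
\item[(II)] Every $Y\in\fY$ is embeddable.
\end{enumerate}
In (II), the embeddings of different vector fields are unrelated, and their dimensions need not be bounded. The problem is to produce one embedding that serves for all of them. In \cite[Theorem~2]{KS} this is done under the following conditions:
\begin{enumerate}
\item[(A)] $\fY$ is finite-dimensional and has a nonzero nilpotent ideal $\mathfrak I$.
\item[(B)] Some $Z\in\mathfrak I$ has a Koopman linear embedding of finite algebraic multiplicity.
\end{enumerate}

\subsection{A necessary and sufficient condition}

\begin{theorem}
\label{thm:main}
Suppose that $\fY$ contains an attracting vector field. Then \eqref{eq:sys} admits a Koopman bilinear embedding if and only if Conditions~\textup{(I)} and \textup{(II)} hold.
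\end{theorem}

Theorem~\ref{thm:main} follows from the equivalence of (i) and (ii) in the next theorem, where the attracting field may even lie outside $\fY$.

\begin{theorem}
\label{thm:test}
Let $Z$ be an attracting vector field with $[Z,\fY]\subseteq\fY$. Suppose that $Z$ has a Koopman linear embedding $(\Psi,A)$, and let $K$ be its attractor. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] The system \eqref{eq:sys} admits a Koopman bilinear embedding on $M$.
\item[\textup{(ii)}] Condition~\textup{(I)} holds, and every $Y\in\fY$ is embeddable near $K$.
\item[\textup{(iii)}] Condition~\textup{(I)} and the following conditions hold.
\begin{enumerate}
\item[\textup{(P)}] For each $w>0$ and each $Y$ in a basis of $\fY_w$, there is $p$ with $L_Y^p\Psi=0$.
\item[\textup{(S)}] The elements of $\fs_{\rm n}$ vanish on $K$.
\item[\textup{(R)}] Each of $Y_1,\ldots,Y_d$ is embeddable near $K$.
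\end{enumerate}
\end{enumerate}
If $K$ is a point, \textup{(S)} and \textup{(R)} can be omitted.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

Thus negative weights and compact simple factors need no test. On a compact manifold, Condition~(I) also becomes redundant.

\begin{corollary}
If $M$ is compact, \eqref{eq:sys} admits a Koopman bilinear embedding if and only if \textup{(II)} holds.
\end{corollary}
\begin{proof}
An embeddable vector field on a compact manifold generates a one-parameter subgroup of a smooth torus action \cite[Theorem~1]{KA}. It is therefore a Killing field of some Riemannian metric, and it is zero if its $1$-jet vanishes at one point. Under (II), taking the $1$-jet at a point is thus injective on $\fY$, which gives (I). Theorem~\ref{thm:main} applies because the zero field is attracting.
\end{proof}

\subsection{The case of finite algebraic multiplicity}

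Under finite algebraic multiplicity, no linear embedding other than that of $Z$ is needed.

\begin{theorem}
\label{thm:root}
Assume \textup{(I)}, and let $Z$ be any element of $\fY$ with a Koopman linear embedding $(\Psi,A)$ of finite algebraic multiplicity. Consider the condition
\begin{enumerate}
\item[\textup{(N)}] For every $\mu\neq0$ and $Y\in\fY^\mu$, there is $p$ with $L_Y^p\Psi=0$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[\textup{(a)}] Condition~\textup{(N)} is sufficient for a Koopman bilinear embedding.
\item[\textup{(b)}] If $Z$ is complete, then $Z$ or $-Z$ is attracting.
\item[\textup{(c)}] If $Z$ is complete or attracting, \textup{(N)} is also necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:root}.
\end{proof}

\begin{remark}
\label{rem:comparison}
If $Z$ lies in a nilpotent ideal, then $\ad_Z$ is nilpotent and \textup{(N)} is vacuous. Hence part~\textup{(a)}, whose proof does not use connectedness, contains \cite[Theorem~2]{KS}. By part~\textup{(b)}, the systems satisfying \textup{(A)} and \textup{(B)} with $Z$ complete belong to the class of Theorem~\ref{thm:main}.

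The extension is strict. For $\dot x=-x+u$, the only nonzero nilpotent ideal is $\R\partial_x$. For each of its elements, $\cR_0$ contains all polynomials, so \textup{(B)} fails. Theorem~\ref{thm:root} applies with $Z=-x\partial_x$. Since this system is linear and controllable, it also shows that the conditions of \cite{deka} do not imply \textup{(B)}, a question raised in \cite[Remark~4]{KS}.
\end{remark}

\subsection{The case of a stable equilibrium}
\label{subsec:equilibrium}

Call $Z$ a \emph{contraction} if it has a globally asymptotically stable equilibrium with Hurwitz Jacobian. Let $\alpha$ and $\beta$ be the least and greatest values of $-\re\lambda$ over the eigenvalues $\lambda$ of this Jacobian.

By the smooth Poincar\'e--Dulac theorem \cite{sternberg,chen}, there are local coordinates $y$ in which $Z$ is polynomial and commutes with the semisimple part of its linearization. Give the linear eigenfunctions of that semisimple part the weights $-\re\lambda$. Then $L_Z$ preserves the finite-dimensional space of polynomials of each weight, so the normal form has a global flow $\varphi^t$. The formula $\varphi^{-t}\circ y\circ\Phi^t$, with $t$ large, extends $y$ to an open embedding $M\to\R^n$. Consequently, every contraction is embeddable, by the monomials of weight at most $\beta$.

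\begin{corollary}
\label{cor:equilibrium}
Let $Z$ be a contraction with $[Z,\fY]\subseteq\fY$. Then \eqref{eq:sys} admits a Koopman bilinear embedding if and only if \textup{(I)} holds and each $Y\in\fY_w$, $w>0$, satisfies $L_Y^py=0$ for some $p$. If \textup{(I)} holds and $\ad_Z|_\fY$ has no eigenvalue with negative real part, there is an embedding with $N\leq\binom{n+\lfloor\beta/\alpha\rfloor}{n}$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:test} with $K$ a point, because a derivation that is nilpotent on $y$ is nilpotent on each polynomial in $y$. In the second case $\fY$ has no positive weights. By Lemma~\ref{lem:components}(c) below, the polynomials of weight at most $\beta$ then form a $\fY$-invariant space. Their degree is at most $\beta/\alpha$.
\end{proof}

In contrast to \cite[Theorem~5]{KMS}, resonances are allowed, the control vector fields need not vanish at the equilibrium, and the dimension may increase. The spectral condition in Corollary~\ref{cor:equilibrium} is the weakest possible condition on the abstract pair $(\fY,Z)$.

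\begin{proposition}
\label{prop:optimal}
Let $\fg$ be a finite-dimensional real Lie algebra, and let $\zeta\in\fg$ be such that $\ad_\zeta$ has an eigenvalue with negative real part. Then there is a system \eqref{eq:sys} with $(\fY,X_0)\cong(\fg,\zeta)$ whose drift is a contraction and which admits no Koopman bilinear embedding.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

\begin{remark}
Passing from individual to joint finiteness is studied for derivations of coordinate rings in \cite{CD,KZ,belabbas,CDR}. There, all derivations are locally finite on one given algebra of functions. Condition~\textup{(II)} supplies no such algebra, and finding common finite observables is the main part of our proof. The weights that we use come from the normal form theory of contractions \cite{sternberg,GK}. Approximating an embedding by finite vectors is the method of Mostow and Palais for compact groups \cite{mostow,palais}.
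\end{remark}

\section{Examples and discussion}
\label{sec:ex}

Consider the Stuart--Landau oscillator on $M=\R^2\setminus\{0\}$, whose drift in polar coordinates is
\[
X_0=(\rho-\rho^3)\partial_\rho+\partial_\theta=-2\xi\partial_\xi+\partial_\theta,\qquad \xi:=\rho^{-2}-1 .
\]

\begin{proposition}
With this drift and arbitrary smooth $X_1,\ldots,X_m$, a Koopman bilinear embedding exists if and only if
\begin{equation}
\label{eq:SL}
X_j=a_j\partial_\theta+\bigl(b_j\xi+h_j(\theta)\bigr)\partial_\xi,\qquad j=1,\ldots,m,
\end{equation}
with constants $a_j,b_j$ and trigonometric polynomials $h_j$.
\end{proposition}
\begin{proof}
If \eqref{eq:SL} holds, then $\xi$ and finitely many $e^{ik\theta}$ form a bilinear embedding.

Conversely, suppose that an embedding exists. The field $Z=X_0$ is attracting and has the embedding $\Psi=(e^{i\theta},e^{-i\theta},\xi)$. By Lemma~\ref{lem:components}(b), its nonzero root spaces of observables are $\cR_{ik-2l}=\CC e^{ik\theta}\xi^l$, with integers $k$ and $l\geq0$. Hence (N) holds by Theorem~\ref{thm:root}(c).

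By \eqref{eq:shift}, a root vector $Y\in\fY^\mu$ is either a multiple of $e^{ik\theta}\partial_\xi$ or has the form
\[
Y=g\,(a\partial_\theta+b\xi\partial_\xi),\quad g=e^{ik\theta}\xi^l,\quad \mu=ik-2l,\quad l\geq0 .
\]
In the second case put $c=iak+bl$. For $f=e^{i\theta},e^{-i\theta},\xi$ and $\nu=ia,-ia,b$, respectively,
\[
L_Y^pf=\nu(\nu+c)\cdots(\nu+(p-1)c)\,g^pf .
\]
If $\mu\neq0$, then (N) makes both $ia$ and $-ia$ nonpositive integer multiples of $c$, so $a=0$. It then gives $b(1+jl)=0$ for some $j\geq0$, so $b=0$. Each $X_j$ is a finite sum of the remaining root vectors, which is \eqref{eq:SL}.
\end{proof}

The next three examples show the role of each hypothesis in Theorem~\ref{thm:main}.

\begin{example}[The attracting field is needed]
\label{ex:heis}
On $\R^2\times S^1$, let $X_0=\partial_x$ and $X_1=\partial_y+x\partial_\theta$. This is Birkhoff's quotient of the Heisenberg group \cite{birkhoff}. Every element of $\fY$ has the form $Y=aX_0+bX_1+c\partial_\theta$. Put $\vartheta=\theta-bx^2/(2a)$ if $a\neq0$, and $\vartheta=\theta-xy$ if $a=0$. Then $L_Y\vartheta=c$, so $(1,x,y,e^{i\vartheta})$ is a linear embedding of $Y$. Thus (I) and (II) hold.

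On a finite-dimensional $\fY$-invariant space, $L_{\partial_\theta}=[L_{X_0},L_{X_1}]$ is central. It has trace zero on each of its generalized eigenspaces, so it is nilpotent. The observables in the space are then polynomial and periodic in $\theta$, hence independent of $\theta$. No bilinear embedding exists.
\end{example}

\begin{example}[Condition (I) is needed]
On $\R^2$, let $X_0=-x\partial_x-y\partial_y$ and $X_1=e^x\partial_y$. Since $[X_0,g(x)\partial_y]=(g-xg')\partial_y$, the algebra $\fY$ is infinite-dimensional. Its elements have the form $aX_0+g(x)\partial_y$. For $a\neq0$ this field is a contraction up to sign, and for $a=0$ the span of $x,y,g(x)$ is invariant. Hence (II) holds.
\end{example}

\begin{example}[Constant inputs are not enough]
With the same drift, let $X_1=xy\partial_y$. Then $[X_0,X_1]=-X_1$. Every $X_0+uX_1$ with constant $u$ is a contraction and hence is embeddable. However, $X_1$ has weight one and $L_{X_1}^py=x^py\neq0$, so no bilinear embedding exists. The choice $X_1=x^2\partial_y$ has the same bracket relation and admits the embedding $(x,y,x^2)$.
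\end{example}

The last example matters for data-driven modeling. Exact linear models for all constant inputs do not guarantee an exact bilinear model, even when $\fY$ is finite-dimensional.

\section{Conclusion}
\label{sec:con}

For systems on a connected manifold whose Lie algebra contains an attracting vector field, we showed that finite-dimensionality and separate embeddability characterize Koopman bilinear embeddings. If that field is a contraction or has an embedding of finite algebraic multiplicity, separate embeddability reduces to nilpotency identities. For other attractors, Condition~(R) still asks for finitely many autonomous embeddings. We have not bounded the exponents in (P) and (N). Example~\ref{ex:heis} shows that systems without an attracting field require further conditions.

\appendices

\section{Proof of Proposition~\ref{prop:attractor}}
\label{app:attractor}

The set $U$ of points whose trajectories converge to $K_0$ is open and forward invariant, and it contains $K_0$. The vectors with bounded forward orbit under $e^{tA}$ form a subspace $V=V^c\oplus V^s$. Here $V^c$ is spanned by the eigenvectors with imaginary eigenvalues, and $V^s$ is the stable subspace. Let $\Pi:V\to V^c$ be the projection. There are times $t_j\to\infty$ with $e^{t_jA}\to\Pi$ on $V$.

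Define the compact set $K:=K_0\cap\Psi^{-1}(V^c)$. For $x\in U$ we have $\Psi(x)\in V$ and
\[
\Pi\Psi(x)=\lim_j\Psi(\Phi^{t_j}x)\in\Psi(K).
\]
Applying this to points on trajectories from $K$ shows that $K$ is forward invariant. Conversely, if $\Psi(x)\in V$ and $\Pi\Psi(x)\in\Psi(K)$, then $\Psi(\Phi^tx)$ converges to $\Psi(K)$. Since $\Psi$ is an embedding, $x\in U$. Thus $U$ is also closed, and $U=M$.

Linear independence of the components now gives $V=\CC^N$, and hence $K=\{\Psi^s=0\}$. The map $\pi:=\Psi^{-1}\circ\Pi\circ\Psi$ is a smooth retraction onto $K$. So $K$ is a connected submanifold, and $T_xK$ is the fixed space of $d\pi(x)$, which is $\operatorname{Ker}d\Psi^s(x)$. The last claim follows from $|\Psi(x)-\Psi(\pi(x))|=|\Psi^s(x)|$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:test}}
\label{app:test}

We first decompose observables according to their decay rates under $\Phi^t$. We then treat positive weights and weight zero separately.

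\subsection{Homogeneous components}

Give a component of $\Psi$ in $\cR_\lambda$ the weight $-\re\lambda$. Choose $0<\alpha\leq\beta$ so that all weights of $\Psi^s$ lie in $[\alpha,\beta]$. Let
\[
\cB_0:=\{\phi\circ\pi\mid\phi\in C^\infty(K;\CC)\},
\]
which is the algebra of smooth functions of $\Psi^c$. Let $\cB_v$ be the $\cB_0$-span of the monomials of total weight $v$ in the components of $\Psi^s$. Then $\cB_v=0$ for $v<0$ and for $0<v<\alpha$. Each bounded interval contains only finitely many $v$ with $\cB_v\neq0$.

For $b\in\cB_v$ and $x\in M$, there is a finite expansion
\begin{equation}
\label{eq:orbit}
b(\Phi^tx)=e^{-vt}\textstyle\sum_jt^jq_j(t),\qquad q_0(0)=b(x),
\end{equation}
with almost periodic $q_j$. Lemma~\ref{lem:ap} therefore yields the following principle.
\begin{enumerate}
\item[(U)] If a finite sum of $b_v\in\cB_v$ is $O(e^{-ct})$ along every trajectory of $Z$, then $b_v=0$ for all $v<c$.
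\end{enumerate}

Let $\cI_k$ be the ideal of observables whose derivatives of order at most $k$ vanish on $K$. Its elements are $O(|\Psi^s|^{k+1})$ near $K$. They are thus $O(e^{-ct})$ along trajectories for every $c<(k+1)\alpha$.

Any observable $f$ agrees near $K$ with $F\circ\Psi$ for a smooth function $F$ on $\CC^N$. Taylor expansion in $\Psi^s$ and its conjugate gives a finite decomposition on $M$,
\begin{equation}
\label{eq:taylor}
f=\textstyle\sum_vb_v+R,\qquad b_v\in\cB_v,\quad R\in\cI_k .
\end{equation}
For $v<(k+1)\alpha$, define $f_v:=b_v$. By (U), this does not depend on $k$ or on the decomposition. Note that $f_v$ is defined on all of $M$.

\begin{lemma}
\label{lem:components}
The following statements hold.
\begin{enumerate}
\item[\textup{(a)}] The map $f\mapsto f_v$ is linear and vanishes on $\cI_k$ if $v<(k+1)\alpha$. Also, $f_0=f\circ\pi$ and $(fg)_v=\sum_{v'}f_{v'}g_{v-v'}$.
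\item[\textup{(b)}] $\cR_\lambda\subseteq\cB_{-\re\lambda}$ for every $\lambda\in\CC$.
\item[\textup{(c)}] If \textup{(I)} holds and $Y\in\fY_w$, then $L_Y\cB_v\subseteq\cB_{v+w}$ and $(L_Yf)_{v+w}=L_Yf_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:taylor}.

For (b), note that $f\in\cR_\lambda$ also has the form \eqref{eq:orbit} along trajectories, with $v=-\re\lambda$. Take $(k+1)\alpha>v$. Lemma~\ref{lem:ap}, applied to $f-\sum_{v'}b_{v'}=R$, gives $f=b_v$.

For (c), by \eqref{eq:shift} and (b), $L_Y$ maps a component of $\Psi$ of weight $v$ into $\cB_{v+w}$. The chain rule gives the first claim. The second follows by applying $L_Y$ to \eqref{eq:taylor} with $k$ large, since $L_Y\cI_k\subseteq\cI_{k-1}$.
\end{proof}

The next lemma turns an embedding near $K$ into an embedding of $M$.

\begin{lemma}
\label{lem:global}
Let $\Theta:M\to\R^{N'}$ restrict to an embedding of a neighborhood of $K$. Every $b\in\cB_v$ is a finite sum of terms $\phi(\Theta_0)\,\omega$, where $\phi$ is smooth and bounded and $\omega$ is a monomial of total weight $v$ in the components of the $\Theta_{v'}$, $v'>0$. Moreover, $\Xi:=(\Theta_v)_{0\leq v\leq\beta}$ is an embedding of $M$.
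\end{lemma}
\begin{proof}
Near $K$, write $b=F\circ\Theta$ with $F$ smooth and compactly supported. Since $\Theta-\Theta_0$ vanishes on $K$,
\[
b\equiv\sum_{l=0}^k\frac1{l!}D^lF(\Theta_0)[\Theta-\Theta_0]^l\pmod{\cI_k}.
\]
Take $k$ large and compare the components of weight $v$. This proves the first claim. Applied to the components of $\Psi$, it gives $\Psi=Q\circ\Xi$ on $M$ for a smooth map $Q$. Since $\Psi$ is an embedding, so is $\Xi$.
\end{proof}

In the rest of this appendix we assume (I).

\subsection{Vector fields of positive weight}

\begin{lemma}
\label{lem:positive}
For $Y\in\fY_w$ with $w>0$, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $Y$ is embeddable near $K$.
\item[\textup{(b)}] $L_Y^p\Psi=0$ for some $p$.
\item[\textup{(c)}] Every element of every $\cB_v$ is annihilated by a power of $L_Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (c) implies (b). Under (b) the components of $\Psi$ are $Y$-finite, which gives (a).

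Assume (a). Taking real and imaginary parts and using a cutoff, we obtain $\Theta$ as in Lemma~\ref{lem:global} such that $\chi(L_Y)L_Y^p\Theta=0$ near $K$. Here $p\geq1$ and $\chi$ is a polynomial with $\chi(0)\neq0$. Put $h:=L_Y^p\Theta$. If $v$ were the least weight with $h_v\neq0$, then $0=(\chi(L_Y)h)_v=\chi(0)h_v$, a contradiction. Hence $L_Y^p\Theta_v=h_{v+pw}=0$ on $M$ for every $v$.

By Lemma~\ref{lem:global} and the Leibniz rule, it remains to show that $L_Y\Theta_0=0$. Fix $x\in M$, and let $\gamma_t$ be the maximal trajectory of $Y$ with $\gamma_t(0)=\Phi^tx$. Then
\begin{equation}
\label{eq:poly}
\Theta_v(\gamma_t(s))=\sum_{j<p}\frac{s^j}{j!}(L_Y^j\Theta_v)(\Phi^tx).
\end{equation}
Set $\varepsilon:=\alpha/(2p)$ and $S_t:=e^{(w+\varepsilon)t}$. By \eqref{eq:orbit},
\[
(L_Y^j\Theta_v)(\Phi^tx)=O(e^{-(v+jw-\varepsilon)t}).
\]
For $\alpha\leq v\leq\beta$, the right side of \eqref{eq:poly} is therefore $O(e^{-\alpha t/2})$, uniformly in $|s|\leq S_t$. By Lemma~\ref{lem:global}, the same bound holds for $\Psi^s(\gamma_t(s))$ on the part of this interval where $\gamma_t$ is defined. For large $t$, Proposition~\ref{prop:attractor} confines this part of the trajectory to a compact set. Thus $\gamma_t$ exists on all of $[-S_t,S_t]$.

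Now take $v=0$ in \eqref{eq:poly}. Since $\Theta_0=\Theta\circ\pi$ is bounded on $M$, we get a polynomial in $s$ of degree less than $p$ that is bounded on $[-S_t,S_t]$ independently of $t$. Its linear coefficient is $O(1/S_t)$, that is,
\[
(L_Y\Theta_0)(\Phi^tx)=O(e^{-(w+\varepsilon)t}).
\]
The components of $L_Y\Theta_0$ lie in $\cB_w$, so they vanish by (U).
\end{proof}

\subsection{Vector fields of weight zero}

Let $Y\in\fY_0$. The components of $L_Y\Psi^s$ have positive weight and vanish on $K$, so $Y$ is tangent to $K$. Since $K$ is compact, the time-$t$ map of $Y$ is defined near $K$ for every $t\in\R$.

Fix $k\geq1$ with $(k+1)\alpha>\beta$. Let $E\to K$ be the vector bundle whose fiber $E_x$ consists of the $k$-jets at $x$ of observables on $M$. Let $\cJ\cong C^\infty(M;\CC)/\cI_k$ be the space of sections $j^kf|_K$ of $E$, with the $C^\infty$ topology. Taking normal Taylor polynomials in a tubular neighborhood defines a continuous projection from all smooth sections onto $\cJ$. Hence $\cJ$ is closed and is a Fr\'echet space.

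The flow of $Y\in\fY_0$ induces a complete flow of bundle automorphisms of $E$. Composition with the flow defines a group $U_Y^t$ of continuous operators on $\cJ$ with generator $L_Y$, and
\begin{equation}
\label{eq:conj}
U_Y^tL_XU_Y^{-t}=L_{\exp(t\ad_Y)X},\qquad X\in\fY_0 .
\end{equation}

\begin{lemma}
\label{lem:synthesis}
Let $Y\in\fY_0$ be embeddable near $K$. Then $L_Y$ has at most countably many eigenvalues on $\cJ$. In every closed subspace $\cW\subseteq\cJ$ invariant under all $U_Y^t$, the $Y$-finite vectors are dense.
\end{lemma}
\begin{proof}
Let $\Theta$ be a real embedding near $K$ with $L_Y\Theta=B\Theta$. Write $B=B_e+C$ with commuting real matrices, where $B_e$ is semisimple with imaginary spectrum and $C$ has real spectrum. The closure $\mathbb T$ of the group $\tau_t:=e^{tB_e}$ is a torus. Orbits in $\Theta(K)$ are bounded in both time directions, so $C\Theta=0$ on $K$.

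Let $f\in\cJ$ be the jet of $F\circ\Theta$. Since $(e^{tC}-I)\Theta$ vanishes on $K$, Taylor's formula shows that $U_Y^tf$ is the jet of
\[
\sum_{l=0}^k\frac1{l!}D^l(F\circ\tau_t)(\Theta)\bigl[(e^{tC}-I)\Theta\bigr]^l .
\]
So $U_Y^tf$ is a finite sum of terms $e^{at}t^jq_{a,j}(\tau_t)$. Here $a$ is a sum of at most $k$ eigenvalues of $C$, and $q_{a,j}:\mathbb T\to\cJ$ is smooth. Fourier expansion on $\mathbb T$ gives
\begin{equation}
\label{eq:fourier}
U_Y^tf=\textstyle\sum_{\lambda\in\Sigma}e^{\lambda t}P_\lambda(t).
\end{equation}
The set $\Sigma$ is countable, is independent of $f$, and has finitely many real parts. The $P_\lambda$ are $\cJ$-valued polynomials of bounded degree, with coefficients absolutely summable in every continuous seminorm. By Lemma~\ref{lem:ap}, expansions of this kind are unique, also after a continuous linear functional is applied.

If $f$ is an eigenvector with eigenvalue $\lambda$, then $U_Y^tf=e^{\lambda t}f$, and uniqueness gives $\lambda\in\Sigma$.

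If $f\in\cW$, every continuous functional vanishing on $\cW$ vanishes on each $P_\lambda(t)$. By the Hahn--Banach theorem, $P_\lambda(t)\in\cW$. Comparing the expansions of $U_Y^sU_Y^tf$ and $U_Y^{s+t}f$ gives $U_Y^sP_\lambda(t)=e^{\lambda s}P_\lambda(t+s)$. The coefficients of $P_\lambda$ therefore span a finite-dimensional invariant space. Thus $f=\sum_\lambda P_\lambda(0)$ is a limit of $Y$-finite vectors of $\cW$.
\end{proof}

\begin{lemma}
\label{lem:closed}
Assume \textup{(R)}. Every $\fr_i$-finite $f\in\cJ$ lies in a closed subspace $\cW$ that consists of $\fr_i$-finite vectors and is invariant under $U_Y^t$ for all $Y\in\fY_0$ with $[Y,\fr_i]\subseteq\fr_i$.
\end{lemma}
\begin{proof}
For $i=0$ take $\cW=\cJ$. Otherwise, let $\cF\ni f$ be a nonzero finite-dimensional $\fr_i$-invariant space. Lie's theorem gives a complete flag $0=\cF_0\subset\cdots\subset\cF_l=\cF$ and characters $\chi_j$ of $\fr_i$ with $(L_X-\chi_j(X))\cF_j\subseteq\cF_{j-1}$ for $X\in\fr_i$. Let $\cW$ be the common kernel of the operators
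\begin{equation}
\label{eq:product}
\bigl(L_{W_1}-\chi_1(W_1)\bigr)\cdots\bigl(L_{W_l}-\chi_l(W_l)\bigr),\quad W_j\in\fr_i .
\end{equation}
This space is closed and contains $f$. Taking all $W_j$ equal shows that its elements are finite for each element of $\fr_i$. By Lemma~\ref{lem:pbw}, they are $\fr_i$-finite.

Let $[Y,\fr_i]\subseteq\fr_i$. By \eqref{eq:conj}, the space $U_Y^{-t}\cF$ is $\fr_i$-invariant, with diagonal characters $\chi_j\circ\exp(t\ad_Y)$. For $a\leq i$, the number $\chi_j(\exp(t\ad_Y)Y_a)$ is thus an eigenvalue of $L_{Y_a}$ on $\cJ$. It is continuous in $t$ and takes countably many values by Lemma~\ref{lem:synthesis}, so it is constant. Hence $\chi_j\circ\exp(t\ad_Y)=\chi_j$. Conjugation by $U_Y^t$ therefore permutes the operators \eqref{eq:product}, and $U_Y^t$ preserves $\cW$.
\end{proof}

\begin{lemma}
\label{lem:dense}
If \textup{(S)} and \textup{(R)} hold, or if $K$ is a point, the $\fY_0$-finite vectors are dense in $\cJ$.
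\end{lemma}
\begin{proof}
If $K$ is a point, $\cJ$ is finite-dimensional. So assume (S) and (R).

Let $f$ be $\fr_i$-finite with $i<d$, and take $\cW$ from Lemma~\ref{lem:closed}. By \eqref{eq:flag} and Lemma~\ref{lem:synthesis}, $f$ is a limit of $Y_{i+1}$-finite vectors of $\cW$. These are $\fr_{i+1}$-finite by Lemma~\ref{lem:pbw}. By induction, the $\fr$-finite vectors are dense in $\cJ$.

Next let $f$ be $\fr$-finite. Its space $\cW$ is invariant under $U_Y^t$ for all $Y\in\fY_0$. A finite-dimensional Lie algebra of complete vector fields integrates to an action of the simply connected group \cite{palaisLie}. Applied to $\fs_{\rm c}$ on $E$, this gives a smooth action of a compact group by bundle automorphisms, and so a continuous representation on $\cW$. Finite vectors are dense in every continuous representation of a compact group on a Fr\'echet space \cite[Section~III.5]{BtD}. Hence $f$ is a limit of $\fs_{\rm c}$-finite vectors of $\cW$.

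Finally, by (S), $\fs_{\rm n}$ acts on $\cJ$ through its representations on the fibers $E_x$. A semisimple Lie algebra has finitely many isomorphism classes of representations of a given dimension. Each $X\in\fs_{\rm n}$ thus has only finitely many characteristic polynomials on the fibers, and their product annihilates $L_X$ on $\cJ$. So every vector of $\cJ$ is $X$-finite. Lemma~\ref{lem:pbw} completes the proof.
\end{proof}

\subsection{Completion of the proof}

We have already seen that (i) implies (ii).

Assume (ii). Then (R) is immediate, and Lemma~\ref{lem:positive} gives (P). A noncompact simple factor of $\fY_0$ contains elements $H$ and $X\neq0$ with $[H,X]=X$. The field $H|_K$ is embeddable on the compact manifold $K$, so its flow preserves a Riemannian metric \cite[Theorem~1]{KA}. This flow pulls $X|_K$ back to $e^tX|_K$ and preserves its supremum norm. Hence $X|_K=0$. The fields vanishing on $K$ form an ideal of $\fY_0$, so the whole simple factor vanishes on $K$. This proves (S), and thus (iii).

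Assume (iii), with (S) and (R) omitted if $K$ is a point. By Lemma~\ref{lem:dense}, we can approximate the jets of the real and imaginary parts of $\Psi$ by real $\fY_0$-finite jets. Let $\Theta:M\to\R^{2N}$ represent these jets. Since $k\geq1$, a sufficiently close approximation is injective on $K$ and has injective differential at each point of $K$. It therefore embeds a neighborhood of $K$. By Lemma~\ref{lem:global}, $\Xi=(\Theta_v)_{0\leq v\leq\beta}$ embeds $M$.

For $v\leq\beta$, Lemma~\ref{lem:components} shows that $f\mapsto f_v$ induces a $\fY_0$-equivariant linear map $\cJ\to\cB_v$. So the components of $\Xi$ are $\fY_0$-finite. A field of negative weight annihilates them after finitely many steps, because $\cB_v=0$ for $v<0$. The basis fields of positive weight do so by (P) and Lemma~\ref{lem:positive}. By Lemma~\ref{lem:pbw}, the components of $\Xi$ are $\fY$-finite, which proves (i). \hfill$\square$

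\section{Proof of Theorem~\ref{thm:root}}
\label{app:root}

\emph{Proof of \textup{(a)}.} The space $\cF:=\bigoplus_{\lambda\in\sigma(A)}\cR_\lambda$, which is also used in \cite{KS}, is finite-dimensional. By \eqref{eq:shift}, it is invariant under the root space $\fY^0$. Together with (N), this makes the components of $\Psi$ finite for each element of a basis of $\fY\otimes\CC$. By Lemma~\ref{lem:pbw}, they are $\fY$-finite.

\emph{Two preliminary facts.} First, $\cR_0=\CC$. Indeed, multiplication by $f\in\cR_0$ preserves $\cF$, so $\chi(f)\Psi=0$ for a nonzero polynomial $\chi$. Since $\Psi$ has at most one zero, $f$ takes finitely many values and is constant. In particular, all smooth first integrals of $Z$ are constant.

Second, let $\psi\neq0$ be an eigenfunction with imaginary eigenvalue $\lambda$. Then $|\psi|^2$ is a nonzero constant and $\bar\psi\cR_\lambda\subseteq\CC$, so $\cR_\lambda=\CC\psi$. For any linear embedding of $Z$, the linear flow in the center coordinates is therefore diagonal, and its closure is a torus. Invariant smooth functions separate the orbits of this torus and pull back to first integrals. Hence the center coordinates map $M$ into a single torus orbit $T$, on which the linear flow is minimal.

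\emph{Proof of \textup{(b)}.} On the punctured stable and unstable subspaces of $A$, there are smooth functions $h_s$ and $h_u$ that satisfy $h(e^{tA}z)=h(z)+t$. They measure time from a Lyapunov ellipsoid. At the origin, $h_s\to+\infty$ and $h_u\to-\infty$.

If $\Psi^s$ had no zero, $h_s\circ\Psi^s$ would be a nonconstant element of $\cR_0$. The same holds for $\Psi^u$. So the closed sets $\{\Psi^s=0\}$ and $\{\Psi^u=0\}$ are nonempty. On the complement $\Omega$ of their union, $g:=h_s\circ\Psi^s-h_u\circ\Psi^u$ is a first integral that tends to $+\infty$ at each boundary point. If $\Omega$ were nonempty, a suitable bump function of $g$, extended by zero, would be a nonconstant smooth first integral on $M$. Hence
\begin{equation}
\label{eq:cover}
M=\{\Psi^s=0\}\cup\{\Psi^u=0\}.
\end{equation}

By connectedness, the intersection $K_0$ of these two sets is nonempty. Its image $\Psi(M)\cap(T\times\{0\})$ is locally closed and invariant. By minimality it is dense in $T\times\{0\}$, hence open in it, and hence all of it. So $K_0$ is an embedded torus. If $\dim T=n$, then $M=K_0$ and we are done.

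Suppose that $\dim T<n$, and let $x\in K_0$. By \eqref{eq:cover}, $T_xM$ is the union of the kernels of $d\Psi^s(x)$ and $d\Psi^u(x)$, so one of these differentials is zero. They are not both zero, since $d\Psi^c$ has rank at most $\dim T$. As $K_0$ is connected, the same one vanishes at all its points. After replacing $Z$ by $-Z$ if necessary, $d\Psi^s\neq0$ on a neighborhood of $K_0$. There $\Psi^s\neq0$ on a dense set, so $\Psi^u=0$ by \eqref{eq:cover}. All trajectories from this neighborhood converge to $K_0$.

\emph{Proof of \textup{(c)}.} Condition (N) is unchanged by $Z\mapsto-Z$, so by (b) we may assume that $Z$ is attracting. Let $\Theta$ be a bilinear embedding. It is also a linear embedding of $Z$, and we normalize it as in Section~\ref{sec:pre}.

Let $f\in\cR_\lambda$. Lemma~\ref{lem:components}(b), applied with $\Theta$ in place of $\Psi$, writes $f$ as a finite sum $\sum_\omega\phi_\omega(\Theta^c)\,\omega$. Here the $\phi_\omega$ are smooth and the $\omega$ are monomials in $\Theta^s$. Expand each $\phi_\omega$ in its absolutely convergent Fourier series on the torus orbit containing $\Theta^c(M)$. The characters are multiples of monomials in $\Theta^c$ and its conjugate, and distinct characters have distinct frequencies. Grouping terms gives $f=\sum_{\lambda'}g_{\lambda'}$, where each $g_{\lambda'}\in\cR_{\lambda'}$ is a polynomial in $\Theta$. Lemma~\ref{lem:ap}, applied along trajectories, yields $f=g_\lambda$.

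Thus the components of $\Psi$ lie in a finite-dimensional $\fY$-invariant space. On this space $L_Z$ has finitely many eigenvalues. By \eqref{eq:shift}, $L_Y$ is nilpotent on it for $Y\in\fY^\mu$ with $\mu\neq0$. This is (N). \hfill$\square$

\section{Proof of Proposition~\ref{prop:optimal}}
\label{app:optimal}

Write $\fg=\fg_-\oplus\fg_0\oplus\fg_+$ according to the sign of the weights of $\ad_\zeta$, and put $\fp:=\fg_0\oplus\fg_+$. The algebra $\fg_+$ is nonzero and nilpotent, so the $\fp$-module $\fa:=\fg_+/[\fg_+,\fg_+]$ is nonzero. For $X\in\fp$, let $\bar X\in\fa$ be the class of its $\fg_+$-component. Then
\begin{equation}
\label{eq:cocycle}
\overline{[X,X']}=X\cdot\bar X'-X'\cdot\bar X .
\end{equation}

The character $\kappa(X):=\operatorname{tr}(\ad_X|_{\fg_+})$ of $\fp$ vanishes on $\fg_+$, and $\kappa(\zeta)<0$. Take the sum of a faithful real $\fp$-module, given by Ado's theorem, and the trivial module. Twisting it by a large positive multiple of $\kappa$ gives a faithful module $W\oplus\R\eta$ on which $\zeta$ is Hurwitz.

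Regard $\fa\oplus W\oplus\R\eta$ as the space of linear functions on its dual $F$. Let $X_F$ be the linear vector field on $F$ whose Lie derivative acts on these functions as $X$ does. Set
\[
\tilde X:=X_F+\bar X\,\eta\partial_\eta,\qquad X\in\fp .
\]
The field $\eta\partial_\eta$ commutes with every $X_F$ and annihilates $\fa$. By \eqref{eq:cocycle}, $X\mapsto\tilde X$ is a homomorphism. It is injective, and $\tilde\zeta$ is linear and Hurwitz.

Choose $X\in\fg_+$ with $\bar X\neq0$. On the invariant subspace where the functions in $W$ vanish, $\tilde X=\bar X\eta\partial_\eta$. Its points with $\eta=0$ are equilibria at which the value of $\bar X$ is a Jacobian eigenvalue. Infinitely many eigenvalues thus occur in every neighborhood of the origin. For a linear embedding $(\Theta,B)$ of a field $Y$, the identity $d\Theta\,DY=B\,d\Theta$ at equilibria places all such eigenvalues in $\sigma(B)$. Hence no vector field that restricts to $\tilde X$ near the origin of $F$ is embeddable.

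It remains to extend the action from $\fp$ to $\fg$. Let $G$ be a Lie group with Lie algebra $\fg$, and let $X^L$ and $X^R$ be the left- and right-invariant fields. On $G\times F$, the fields $X^L+\tilde X$, $X\in\fp$, span an involutive distribution of constant rank. The fields $-X^R$, $X\in\fg$, commute with them. They descend to an action of $\fg$ on a local leaf space $M'$ at $(e,0)$.

Near the base point, $\{e\}\times F$ embeds in $M'$ with normal space $\fg/\fp$, and $X\in\fp$ acts on it as $\tilde X$. An element outside $\fp$ is not tangent to it at the base point. So the action is faithful on every neighborhood of that point. The Jacobian of the field of $\zeta$ is Hurwitz on $F$. On $\fg/\fp\cong\fg_-$ it induces $-\ad_\zeta$, which is also Hurwitz. Let $M$ be the basin of the base point, let $X_0$ be the field of $\zeta$, and let $X_1,\ldots,X_m$ be the fields of a basis of $\fg$. The drift is a contraction, and (II) fails. \hfill$\square$

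\section{Auxiliary lemmas}

Both lemmas are standard. For the first, compare \cite{fernando}.

\begin{lemma}
\label{lem:pbw}
Let a finite-dimensional real Lie algebra $\fg$ act on a complex vector space. A vector that is finite for each element of a basis $W_1,\ldots,W_l$ of $\fg\otimes\CC$ is $\fg$-finite.
\end{lemma}
\begin{proof}
If $\cF$ is finite-dimensional and $W_i$-invariant, so is $\cF+\fg\cF$. Hence the $W_i$-finite vectors form a submodule. Every vector in the submodule generated by the given vector $f$ is therefore finite for every $W_i$. By the Poincar\'e--Birkhoff--Witt theorem, this submodule is $\CC[W_1]\cdots\CC[W_l]f$. Each factor maps a finite-dimensional subspace of it to another one.
\end{proof}

\begin{lemma}
\label{lem:ap}
Let $q_{a,j}$ be finitely many continuous almost periodic functions, with $a\in\R$ and integers $j\geq0$. If $\sum e^{at}t^jq_{a,j}(t)=O(e^{ct})$ as $t\to\infty$, then $q_{a,j}=0$ for $a>c$.

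Moreover, suppose that $\sum_\lambda e^{\lambda t}P_\lambda(t)=0$ for $t\geq0$. Here the $\lambda$ are distinct and have finitely many real parts, and the $P_\lambda$ are polynomials of bounded degree with absolutely summable coefficients. Then every $P_\lambda$ is zero.
\end{lemma}
\begin{proof}
Let $(a,j)$ be lexicographically largest with $q_{a,j}\neq0$. If $a>c$, division by $e^{at}t^j$ gives $q_{a,j}(t)\to0$. This is impossible for a nonzero almost periodic function. For the second claim, group the terms by $\re\lambda$ and by the power of $t$. Each resulting absolutely convergent trigonometric series vanishes by the first claim. Its coefficients are its mean values against $e^{-i\nu t}$, so they vanish too.
\end{proof}

\end{document}
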